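\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\atanh}{\operatorname{atanh}}
\newcommand{\sn}{\operatorname{sn}}
\newcommand{\cs}{\operatorname{cs}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf On the Exact Worst-Case Error of Noise-Free Prescribed
Performance Differentiation in Convex and Narrow Geodesic Funnels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The exact worst-case derivative estimation error of a prescribed
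performance differentiator is determined for noise-free vector signals
with bounded acceleration. If the error transform is the gradient of a
convex barrier and the envelope rate is fed forward, the worst case over
all gains and initial states depends on the shape of the funnel only
through its diameter. For a ball of constant radius $\rho$ and an
acceleration bound $L$, it equals $2\sqrt{L\rho}$ from time
$2\sqrt{\rho/L}$ on, in every dimension. The same value is exact for
radial transforms on a complete Riemannian manifold with sectional
curvature at most $\kappa\ge0$, provided that $L$ bounds the covariant
acceleration, $\rho$ does not exceed the injectivity radius, and
$\sqrt\kappa\rho\le\pi/4$. No speed bound is needed. Bounds of this type
can fail for nonconvex barriers, for strictly monotone transforms that are
not gradients, and for spherical funnels wider than a hemisphere.
\end{abstract}

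\section{Introduction}
The accuracy of a differentiator normally depends on its tuning. The
sliding-mode differentiator in \cite{levant} and the optimal designs in
\cite{seeber23,seeber26} are tuned to a known derivative bound. The
prescribed performance differentiator of Gkesoulis, Psillakis, Karras,
Bechlioulis, and Valavanis \cite{source} behaves differently. It keeps an
estimate within a distance $\rho$ of a noise-free scalar signal. For
constant $\rho$ and acceleration at most $L$, its derivative error is
asymptotically at most $2\sqrt{L\rho}$, whatever the gain and whatever the
increasing error transform. The proof uses the order of the real line.
While the derivative error keeps its sign, the signal error moves in one
direction, so the length of its path cannot exceed the width of the
funnel. Vector signals are accordingly treated in \cite{source} one
coordinate at a time, and attitude through Euler angles.

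Funnels that couple the coordinates are common in control. They include
balls \cite{berger}, star-shaped sets \cite{star}, and funnels on
manifolds \cite{manifold}. In such a funnel the error can circulate, and
the scalar argument does not apply. Steepest-descent paths do have bounded
length, but the bound in \cite{manselli} grows with the dimension and does
not allow forcing. For a constant envelope in flat space, the smoothing
estimates for convex gradient flows in \cite[Ch.~III]{brezis} can be used
to obtain a dimension-free bound of the right order, with a larger
constant. On manifolds, the intrinsic observer in \cite{aghannan}
converges locally, and the global speed observer for mechanical systems in
\cite{astolfi} uses the forces. The closest geometric construction is the
linear pursuit observer of Bonnabel \cite{bonnabel}. Its convergence along
geodesics depends on the curvature and is restricted when the curvature is
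positive. The following question does not appear to have been raised. Is
the gain-independent bound of \cite{source} peculiar to one dimension, and
if not, how much accuracy is lost to dimension, funnel shape, and
curvature?

It is shown here that nothing is lost in convex funnels of the same
diameter, or in geodesic funnels below an explicit radius. Measurements
are noise-free throughout. The envelope rate is fed forward, which changes
the design of \cite{source} only when the envelope varies. The
contributions are as follows.

\begin{itemize}
\item For gradients of convex barriers in $\R^n$, the worst-case error is
found at every time and for every envelope. It is exact over all gains for
each fixed barrier, and over all barriers with a given minimum slope.
Counterexamples are given when convexity or the gradient structure is
dropped.
\item For radial transforms on complete manifolds with curvature at most
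$\kappa$, the same gain-independent value is exact if the funnel radius
$\rho$ is at most the injectivity radius and $\sqrt\kappa\rho\le\pi/4$.
For constant radii with $\sqrt\kappa\rho<\pi/2$ a larger bound is proved,
and the threshold $\pi/2$ is sharp on the sphere.
\item Envelope selection rules that need no speed bound are derived for
Euler--Lagrange systems with bounded forces. They give absolute accuracy
for a known periodic inertia matrix, and relative accuracy under a
quadratic bound on the acceleration.
\end{itemize}
\noindent\textit{Notation.}
The inner product and norm are $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$.
They are Riemannian for tangent vectors and Euclidean otherwise. The
positive part of $a$ is $[a]_+$, and $\succeq$ is the semidefinite order.
Dots are time derivatives. Relations that involve an acceleration are
meant almost everywhere.

\section{Differentiation in convex funnels}\label{sec:convex}
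An \emph{envelope} is a positive, nonincreasing $C^1$ function $\rho$ on
$[0,\infty)$. Let $K\subset\R^n$ be bounded, open, and convex, with
diameter $D$. A \emph{barrier} is a convex $C^2$ function
$\Psi:K\to\R$ with $\norm{\nabla\Psi}\to\infty$ at the boundary of $K$.
For a measured signal $y$ and a gain $k>0$, the signal estimate $y_d$ and
the derivative estimate $\hat v$ are generated by
\begin{equation}\label{eq:diff}
 \eta=\frac{y_d-y}{\rho},\qquad \hat v=-k\nabla\Psi(\eta),\qquad
 \dot y_d=\hat v+\dot\rho\,\eta .
\end{equation}
For $K=(-1,1)$ and constant $\rho$, this is the differentiator of
\cite{source} with transform $\Psi'$.

Fix a continuous function $L\ge0$. A signal is \emph{admissible} if
$\dot y$ is locally Lipschitz and $\norm{\ddot y(t)}\le L(t)$. In terms of
$u:=-\dot y$ and the derivative estimation error $z:=\hat v-\dot y$,
\begin{equation}\label{eq:flow}
 \rho\dot\eta=z=u-k\nabla\Psi(\eta).
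\end{equation}

The bound is defined by a scalar linear equation. Fix $\gamma\ge0$ and
$t>0$. For $a\ge0$, define $\ell_a$ on $[0,t]$ and $S_t(a)$ by
\begin{equation}\label{eq:ell}
 \dot\ell_a=L-\frac{\gamma}{\rho}\,\ell_a,\qquad \ell_a(t)=a,\qquad
 S_t(a):=\int_0^t\frac{[\ell_a(s)]_+}{\rho(s)}\,ds .
\end{equation}
The product $\ell_a(s)\exp\int_0^s\gamma/\rho$ is nondecreasing, so
$\ell_a(s)\le0$ implies $\ell_a\le0$ on $[0,s]$. The function $S_t$ is
continuous and increases strictly from $0$ to $\infty$. Set
\begin{equation}\label{eq:beta}
 \beta(t):=S_t^{-1}(D).
\end{equation}

\begin{theorem}\label{thm:convex}
Let $\Psi$ be a barrier with $k\nabla^2\Psi\succeq\gamma I$, let $y$ be
admissible, and let $\eta(0)\in K$. Then \eqref{eq:diff} has a unique
solution on $[0,\infty)$, it satisfies $\eta(t)\in K$, and
\begin{equation}\label{eq:bound}
 \norm{z(t)}<\beta(t)\qquad\text{for all }t>0 .
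\end{equation}
For each $t>0$, the supremum of $\norm{z(t)}$ over these barriers, gains,
signals, and initial states equals $\beta(t)$. If $\gamma=0$, this remains
true when the barrier is fixed arbitrarily.
\end{theorem}
\begin{proof}
\textit{Global solution.}
The right-hand side of \eqref{eq:flow} is locally Lipschitz on $K$. Along
the maximal solution, $\dot z=\dot u-(k/\rho)\nabla^2\Psi(\eta)z$, so
$\norm{z(t)}\le\norm{z(0)}+\int_0^tL$. Hence $\nabla\Psi(\eta)$ is bounded
on bounded intervals. This keeps $\eta$ in a compact subset of $K$ on each
of them, and the solution is global.

\textit{Slope along a chord.}
Fix $t>0$ with $z(t)\ne0$. For $s<t$ with $\eta(s)\ne\eta(t)$, write
$\eta(t)-\eta(s)=d(s)\nu(s)$ with $d>0$ and $\norm\nu=1$, and put
\[
 \zeta:=\ip z\nu,\qquad
 m:=\ip u\nu-k\,\frac{\Psi(\eta(t))-\Psi(\eta(s))}{d}.
\]
Thus $m$ is the mean rate at which $k\Psi-\ip{u(s)}{\cdot}$ descends along
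the chord from $\eta(s)$ to $\eta(t)$. Both $\zeta$ and $m$ tend to
$\norm{z(t)}$ as $s\uparrow t$. Equation \eqref{eq:flow} and the Hessian
bound give
\begin{equation}\label{eq:chord}
 \dot d=-\frac\zeta\rho,\qquad \zeta-m\ge\frac{\gamma d}{2},\qquad
 \dot m\,d+m\dot d=d\ip{\dot u}\nu-\frac{\norm z^2}{\rho}.
\end{equation}
Let $(s_0,t)\subseteq(0,t)$ be the largest interval ending at $t$ on which
$d>0$ and $\zeta>0$. On it, \eqref{eq:chord} and $\norm z\ge\zeta$ yield
\[
 \dot m\le L-\frac{\zeta(\zeta-m)}{\rho d}
 \le L+\frac\gamma2\dot d .
\]
Integrate from $s$ to $t$ and use the middle relation in \eqref{eq:chord}
again. Since $d(s)=\int_s^t\zeta/\rho$, the result is
\[
 \zeta(s)\ge\norm{z(t)}-\int_s^tL+\gamma\int_s^t\frac\zeta\rho .
\]
For $a=\norm{z(t)}$, the function $\ell_a$ satisfies this relation with
equality. Gronwall's inequality gives $\zeta\ge[\ell_a]_+$ on $(s_0,t)$.
Because $d$ decreases there, $d(s_0)>0$. So either $s_0=0$, or
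$\zeta(s_0)=0$ and $\ell_a\le0$ on $[0,s_0]$. In both cases
$S_t(a)\le d(s_0)<D$, which is \eqref{eq:bound}.

\textit{Exactness.}
Take $0<a<\beta(t)$. Since $S_t(a)<D$, the set $K$ contains a closed
segment of length $S_t(a)$. Let it start at $\eta_0$ and have unit
direction $\nu$. Define
\[
 \eta^0(s)=\eta_0+\nu\int_0^s\frac{[\ell_a]_+}{\rho},\qquad
 u=[\ell_a]_+\nu+\gamma\eta^0 .
\]
Then $\dot u=L\nu$ where $\ell_a>0$ and $\dot u=0$ elsewhere, so $u$ comes
from an admissible signal. Also $\rho\dot\eta^0=u-\gamma\eta^0$. Now use
the barrier $\Psi+\gamma\norm\eta^2/(2k)$, for which \eqref{eq:flow} reads
$\rho\dot\eta=u-\gamma\eta-k\nabla\Psi(\eta)$. As $k\downarrow0$, the
solution from $\eta_0$ tends to $\eta^0$ uniformly on $[0,t]$, and
$\norm{z(t)}\to a$.
\end{proof}

\begin{remark}\label{rem:closed}
Let $\rho$ and $L>0$ be constant. For $\gamma=0$,
\begin{equation}\label{eq:landau}
 \beta(t)=\begin{cases}
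 D\rho/t+Lt/2,& t\le\sqrt{2D\rho/L},\\
 \sqrt{2LD\rho},& t\ge\sqrt{2D\rho/L}.
 \end{cases}
\end{equation}
This is Landau's bound \cite{landau} for a scalar function with
oscillation $D\rho$ and second derivative at most $L$. It holds here
although the second derivative of $y_d-y$ may be far larger than $L$. For
$\gamma>0$, after a finite time,
\begin{equation}\label{eq:theta}
 \beta=\theta\,\frac{L\rho}{\gamma},\qquad\text{where }\theta\in(0,1)
 \text{ solves }-\ln(1-\theta)-\theta=\frac{\gamma^2D}{L\rho}.
\end{equation}
\end{remark}

On the line, a transform is the derivative of a convex function exactly
when it is nondecreasing. In higher dimensions, neither being a gradient
nor being monotone is enough by itself.

\begin{proposition}\label{prop:fail}
\textup{(i)} Let $\Psi$ be a $C^2$ function on an open set, and let
$\nabla^2\Psi$ have a negative eigenvalue at some point. There is
$\delta>0$ such that, for every gain, envelope, and time $t>0$, some
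signal with $\ddot y=0$ and some initial state give $\norm{z(t)}=k\delta$.

\textup{(ii)} On the unit disk of $\mathbb C$, replace $\nabla\Psi(\eta)$
in \eqref{eq:diff} by the strictly monotone transform
$(\atanh|\eta|)^3\eta/|\eta|+i\eta$. For any constants $\rho,L>0$, the
supremum of $\liminf_{t\to\infty}|z(t)|$ over gains, admissible signals,
and initial states is infinite.
\end{proposition}
\begin{proof}
\textit{Nonconvex potential.}
Let $\eta_*$ be the given point and take $u=k\nabla\Psi(\eta_*)$. In the
time variable $\int k/\rho$, equation \eqref{eq:flow} becomes
$\eta'=\nabla\Psi(\eta_*)-\nabla\Psi(\eta)$. Its linearization at $\eta_*$
has a positive eigenvalue. By the unstable manifold theorem, some point
$\eta_1\ne\eta_*$ has a backward orbit that converges to $\eta_*$. Start
on this orbit so that $\eta(t)=\eta_1$, and set
$\delta=\norm{\nabla\Psi(\eta_1)-\nabla\Psi(\eta_*)}$.

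\textit{Monotone transform.}
For $0<r<1$, take $k^2=L\rho/(\atanh r)^3$, $\eta=re^{-ikt/\rho}$, and
$u=k(\atanh r)^3e^{-ikt/\rho}$. Then $z=-ik\eta=\rho\dot\eta$ and
$|\dot u|=L$. The constant $|z|^2=L\rho r^2/(\atanh r)^3$ diverges as
$r\downarrow0$.
\end{proof}

\begin{remark}
Case (i) occurs whenever $K$ is bounded, open, connected, and nonconvex,
and $\Psi\to\infty$ at its boundary. Otherwise $\nabla^2\Psi\succeq0$, and
$\Psi$ is bounded above on each segment in $K$ by its larger end value.
The pairs of points joined by a segment in $K$ would then form a nonempty
open and closed subset of $K\times K$, so $K$ would be convex. In case (i)
the error floor $k\delta$ does not shrink with the envelope.
\end{remark}

\section{Differentiation in geodesic funnels}\label{sec:manifold}
\begin{assumption}\label{ass:Q}
The signal takes values in a complete $n$-dimensional Riemannian manifold
$Q$ whose sectional curvatures are at most $\kappa\ge0$. The injectivity
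radius of $Q$ is at least $\rho(0)$.
\end{assumption}

A signal is now admissible if its covariant acceleration has norm at most
$L(t)$. A \emph{radial transform} is a nondecreasing function
$T\in C^1([0,1))$ with $T(0)=0$ and $T(r)\to\infty$ as $r\uparrow1$. Let
$\Pi$ denote parallel transport along the shortest geodesic from $y$ to
$y_d$. The differentiator is
\begin{equation}\label{eq:intrinsic}
 \eta=\frac{\exp_y^{-1}y_d}{\rho},\qquad
 \hat v=-kT(\norm\eta)\frac{\eta}{\norm\eta},\qquad
 \dot y_d=\Pi(\hat v+\dot\rho\,\eta),
\end{equation}
with $\hat v=0$ at $\eta=0$. Both $\hat v$ and $z=\hat v-\dot y$ are
tangent vectors at $y$. For constant $\rho$, this is the pursuit law of
\cite{bonnabel} with a barrier in place of the linear gain.

\begin{theorem}\label{thm:manifold}
Let Assumption~\ref{ass:Q} hold, let $y$ be admissible, and let
$\norm{\eta(0)}<1$. Then \eqref{eq:intrinsic} has a unique solution on
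$[0,\infty)$, and $\dist(y_d,y)<\rho$. Moreover, $\norm{z(t)}\le\beta(t)$
for all $t>0$, where $\beta$ is computed with $D=2$ and
\begin{itemize}
\item[\textup{(a)}] any $0\le\gamma\le k\inf T'$, if $\kappa=0$;
\item[\textup{(b)}] $\gamma=0$, if $0<\sqrt\kappa\rho(0)\le\pi/4$;
\item[\textup{(c)}] $\gamma=0$ and
$\tilde\rho:=\tan(\sqrt\kappa\rho)/\sqrt\kappa$ in place of $\rho$, if
$\rho$ is constant and $0<\sqrt\kappa\rho<\pi/2$.
\end{itemize}
In cases \textup{(a)} and \textup{(b)}, on every such manifold, $\beta(t)$
is the supremum of $\norm{z(t)}$ over admissible signals, initial states,
and pairs $(k,T)$ with $kT'\ge\gamma$. If $\gamma=0$, the transform may be
fixed arbitrarily.
\end{theorem}

The proof replaces the chord to the final point by the steepest chord of a
given length in a model space. Maximizing over a second point is in the
spirit of the two-point maximum principles of \cite{andrews}.

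\begin{proof}
\textit{Error equation.}
Identify the tangent spaces along $y$ with $\R^n$ by a parallel
orthonormal frame. Then $u=-\dot y$ satisfies $\norm{\dot u}\le L$. Let
$H$ be the Hessian at $y$ of $\frac12\dist(\cdot,y_d)^2$, whose gradient
is $-\exp_y^{-1}y_d$. It is symmetric and $H\eta=\eta$. Since $\dot y_d$
is tangent to the geodesic joining $y$ to $y_d$, the derivative of
$\rho\eta$ is $\hat v+\dot\rho\eta-H\dot y$. With $H\hat v=\hat v$, this
gives
\begin{equation}\label{eq:H}
 \rho\dot\eta=Hz .
\end{equation}
In particular, $\rho\frac{d}{dt}\norm\eta\le\norm u-kT(\norm\eta)$ where
$\eta\ne0$. Thus $\norm\eta$ stays away from $1$ on bounded intervals. The
vector field is locally Lipschitz and $Q$ is complete, so the solution is
unique and global.

Put $\chi=\sqrt\kappa\rho\norm\eta$. The Hessian comparison theorem
\cite[Ch.~11]{lee} states that, within the injectivity radius and for
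$\chi<\pi$,
\begin{equation}\label{eq:comparison}
 H\succeq(\chi\cot\chi)I\quad\text{on the orthogonal complement of }\eta .
\end{equation}
The factor is $1$ at $\chi=0$. Equality holds on the sphere of curvature
$\kappa$.

\textit{Reduction to two models.}
In the \emph{flat model}, $\sn r=r$, $\cs r=1$, and $\bar r=1$. In the
\emph{spherical model}, $\sn=\sin$, $\cs=\cos$, $\bar r=\pi/4$, and
$\gamma=0$. Each case will be brought to the form
\begin{equation}\label{eq:model}
 \norm X=\sn r,\quad r<\bar r,\qquad z=u-F(r)X,\qquad
 \dot X=\lambda\,\bigl((\cs r)I+B\bigr)z,
\end{equation}
where $\lambda\ge\bar r/\rho$, $B=B^\top\succeq0$, $BX=0$, and $F=f/\sn$
for a $C^1$ function $f$ with $f(0)=0$ and $f'\ge\gamma$. In each case $X$
has the direction of $\eta$ and $f(r)=kT(\norm\eta)$.

In case (a), use the flat model with $X=\eta$, $\lambda=1/\rho$, and
$B=H-I$. In case (b), use the spherical model with
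$r=\pi\norm\eta/4\ge\chi$. The Jacobian of $\eta\mapsto X$ has the radial
eigenvalue $\bar r\cos r$ and the transverse eigenvalue
$\bar r(\sin r)/r$. Since $\chi\cot\chi\ge r\cot r$, relations
\eqref{eq:H} and \eqref{eq:comparison} give \eqref{eq:model} with
$\lambda=\bar r/\rho$. In case (c), use the flat model with
$r=\sin\chi/\sin(\sqrt\kappa\rho)$. The same computation gives
$\lambda=\sqrt\kappa\cos\chi/\sin(\sqrt\kappa\rho)\ge1/\tilde\rho$, and
$\rho$ is to be read as $\tilde\rho$ below.

\textit{Steepest chords.}
Fix $t>0$ and choose $r_1<\bar r$ with $r\le r_1$ on $[0,t]$. For
arguments $r>r_1$, redefine $f(r)$ as
$f(r_1)+f'(r_1)(r-r_1)+A(r-r_1)^2$ with $A>0$. This does not affect
\eqref{eq:model} on $[0,t]$. Let $\psi(r)=\int_0^rf$, and take $A$ so
large that
\begin{equation}\label{eq:wall}
 \psi(\bar r)-\psi(r_1)>2\bar r\Bigl(\max_{[0,t]}\norm u+\gamma\Bigr).
\end{equation}
Let $\phi(r)=\int_0^r\sn$. For a unit vector $\nu$ and
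$0\le\sigma\le2\bar r$, define $R(\sigma)$ by the law of cosines
\begin{equation}\label{eq:cosine}
 \phi(R(\sigma))=\phi(\sigma)+\phi(r)\cs\sigma+\ip X\nu\sn\sigma .
\end{equation}
This is the distance from the center of the model space along a unit-speed
geodesic, which starts at distance $r$ and makes the same angle with the
outward direction as $\nu$ makes with $X$. Hence
$|R(\sigma)-\sigma|\le r$. On the resulting range, $\psi(R)$ is a $C^1$
function of $\phi(R)$ with derivative $F(R)$. The function
$P(\sigma):=\psi(R(\sigma))$ therefore satisfies
\begin{equation}\label{eq:P}
 P'(\sigma)=F(R(\sigma))\,p(\sigma),\qquad
 p(\sigma):=\cs r\,\sn\sigma+\ip X\nu\cs\sigma .
\end{equation}

Let $\ell=\ell_{\beta(t)}$ and $d(s)=\bar r\int_s^t\ell/\rho$. By
\eqref{eq:beta}, there is $s_0\in[0,t)$ with $d(s_0)=2\bar r$ and $\ell>0$
on $(s_0,t]$. On $[s_0,t)$ define
\[
 m:=\max_{\norm\nu=1}\Bigl\{\ip u\nu-\frac{P(d)-P(0)}{d}\Bigr\},\qquad
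 w:=m-\ell+\frac{\gamma d}{2}.
\]
These functions are locally Lipschitz. By \eqref{eq:P},
$w(s)\to\norm{z(t)}-\beta(t)$ as $s\uparrow t$. Wherever $w>0$ one has
$m>-\gamma$, so \eqref{eq:wall} forces $R(d)<\bar r$ for every maximizer.
At $s_0$, however, $R(d)\ge d-r>\bar r$. Thus $w(s_0)\le0$. The bound
$\norm{z(t)}\le\beta(t)$ follows once it is shown that
\begin{equation}\label{eq:goal}
 \dot w\le0\quad\text{almost everywhere on }\{w>0\}.
\end{equation}

\textit{Rate of change of the steepest slope.}
Fix a time in $(s_0,t)$ at which $w>0$ and $m,u$ are differentiable, and
fix a maximizer $\nu$. Both ends of its chord lie in the model ball of
radius $\bar r$. This ball is convex, and so is the distance from its
center. Hence $R<\bar r$ on $[0,d]$ and $P$ is convex. In the flat model
$P(\sigma)-\gamma\sigma^2/2$ is convex as well, because $f'\ge\gamma$.
In both models, therefore,
\begin{equation}\label{eq:Delta}
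 \Delta_0:=\frac{P(d)-P(0)}{d}-P'(0)\ge\frac{\gamma d}2,\qquad
 \Delta_1:=P'(d)-\frac{P(d)-P(0)}{d}\ge0 .
\end{equation}
Note that $\ip z\nu=m+\Delta_0$. Write
\[
 F_0=F(r),\qquad F_1=F(R(d)),\qquad c_1=\cs d,\qquad c_2=(\sn d)/d .
\]
Let $\perp$ denote the component orthogonal to $\nu$, and let
$j=\norm{X^\perp}$.

Maximality of $\nu$ has two consequences. First, the Lagrange condition
reads $u^\perp=c_2F_1X^\perp$, so
\begin{equation}\label{eq:lagrange}
 z^\perp=(c_2F_1-F_0)X^\perp .
\end{equation}
Second, $P$ depends on $\nu$ only through $\ip X\nu$. The component of
$\nu$ orthogonal to $X$ is therefore a nonnegative multiple of the
corresponding component of $u$, unless the latter is zero. Since
$B\succeq0$ and $BX=0$, it follows that $\ip{Bz}\nu=\ip{Bu}\nu\ge0$.

By \eqref{eq:model}, the time derivative of $\phi(r)$ is $\lambda\ip Xz$.
Differentiating \eqref{eq:cosine} in time with $\nu$ and $\sigma=d$ held
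fixed gives
\[
 \partial_s\phi(R(d))=\lambda\bigl[p(d)\ip z\nu+c_1\ip{X^\perp}{z}
 +(\sn d)\ip{Bz}\nu\bigr].
\]
Together with \eqref{eq:P} and \eqref{eq:lagrange}, this yields
\begin{equation}\label{eq:E}
\begin{aligned}
 \partial_s\bigl(P(d)-P(0)\bigr)&\ge\lambda G,\qquad
 G:=(\Delta_0+\Delta_1)(m+\Delta_0)+E,\\
 E&:=j^2(c_1F_1-F_0)(c_2F_1-F_0).
\end{aligned}
\end{equation}
With $\nu$ held fixed, the expression maximized in $m$ touches $m$ from
below at the chosen time, so it has the same time derivative. Its partial
derivative in $d$ is $-\Delta_1/d$, and $\dot d=-\bar r\ell/\rho$.
Consequently,
\begin{equation}\label{eq:mdot}
 \dot m\le L-\frac1d\Bigl(\lambda G-\frac{\bar r}{\rho}\Delta_1\ell\Bigr),
 \qquad \dot w=\dot m-L+\frac{\gamma\ell}{2\rho}.
\end{equation}

\textit{Flat model.}
Here $c_1=c_2=1$, so $E\ge0$. From $w>0$ and \eqref{eq:Delta},
$m+\Delta_0>\ell$, whence $G\ge(\Delta_0+\Delta_1)\ell\ge0$. Then
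\eqref{eq:mdot} gives
$\dot m\le L-\Delta_0\ell/(\rho d)\le L-\gamma\ell/(2\rho)$, which is
\eqref{eq:goal}.

\textit{Spherical model.}
Now $m>\ell$, $d<r+\pi/4<\pi/2$, and $0<c_1<c_2<1$. The term $E$ can be
negative. It suffices to prove
\begin{equation}\label{eq:key}
 \Delta_0(\Delta_0+\Delta_1)+E\ge0,
\end{equation}
since then $G\ge\Delta_1\ell\ge0$ and \eqref{eq:mdot} gives
\eqref{eq:goal}. Suppose $E<0$, so that $j>0$ and $c_1F_1<F_0<c_2F_1$.
Then $F_0-c_1F_1\le(1-c_1/c_2)F_0$ and $c_2F_1-F_0\le(c_2-c_1)F_1$. Thus
\begin{equation}\label{eq:Ebound}
 -E\le j^2F_0F_1\,\frac{\sin d}{d}\,(1-d\cot d)^2
 \le j^2F_0F_1\,\frac{16d^3\sin d}{\pi^4},
\end{equation}
because $(1-d\cot d)/d^2$ increases to $4/\pi^2$ on $(0,\pi/2]$.

The sum $\Delta_0+\Delta_1=F_1p(d)-F_0p(0)$ is an affine expression in
$F_0\in[c_1F_1,F_1]$. Since $p'=\cos R$, its values at the two endpoints
are $F_1\cos r\sin d$ and $F_1\int_0^d\cos R$. Hence
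\begin{equation}\label{eq:sum}
 \Delta_0+\Delta_1\ge F_1(\sin d)/\sqrt2 .
\end{equation}
By \eqref{eq:cosine}, $(\cos R)''=-\cos R$ and $\cos^2R+p^2=1-j^2$. These
identities give $R''=j^2\cos R/\sin^3R$. Convexity of $\psi$ and Taylor's
formula now imply
\begin{equation}\label{eq:J}
 \Delta_0\ge f(r)\Bigl(\frac{R(d)-r}{d}-R'(0)\Bigr)\ge\sqrt2\,j^2F_0J,
 \qquad
 J:=\frac{\sin r}{2d}\int_0^d\frac{d-\sigma}{\sin^3R(\sigma)}\,d\sigma .
\end{equation}
In view of \eqref{eq:Ebound}--\eqref{eq:J}, it remains to show that
$J\ge16d^3/\pi^4$.

If $r\le\pi/8$, then $d\le3\pi/8$. Using
$\sin R(\sigma)\le\sin r+\sigma$ and integrating,
\[
 J\ge\frac{d}{4\sin r\,(\sin r+d)}\ge\frac{4d}{\pi^2}
 \ge\frac{16d^3}{\pi^4}.
\]
If $\pi/8\le r\le\pi/4$, then $\sin R\le1/\sqrt2$ gives
$J\ge d(\sin r)/\sqrt2\ge2rd/\pi$. The inequality
$8(r+\pi/4)^2\le\pi^3r$ holds at both ends of this range, where it reduces
to $9\le\pi^2$ and $8\le\pi^2$. By convexity it holds in between. So
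$r\ge8d^2/\pi^3$, and again $J\ge16d^3/\pi^4$. This proves \eqref{eq:key}.

\textit{Exactness.}
Let $y$ move along a geodesic, and take $\eta(0)$ tangent to it. Then
$\eta$ and $z$ stay on one line in the parallel frame, and \eqref{eq:H}
becomes \eqref{eq:flow} on $K=(-1,1)$ with an even barrier. The
construction in the proof of Theorem~\ref{thm:convex} preserves evenness,
so it applies unchanged.
\end{proof}

\begin{proposition}\label{prop:sphere}
Let $Q$ be the unit sphere of dimension $n\ge2$, let $\rho$ and $L$ be
constant, and fix a radial transform. If $\rho<\pi/2$, the supremum of
$\norm{z(t)}$ over gains, admissible signals, and initial states is at
least $\sqrt{L\tan\rho}$ at every time. If $\pi/2<\rho\le\pi$, then for
every gain there are geodesic signals and initial states for which
$\norm z$ is constant and arbitrarily large.
\end{proposition}
\begin{proof}
Identify a plane in the parallel frame with $\mathbb C$. For $0<r<1$ and
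$a>0$, set
\[
 \Omega=a\cot(\rho r),\qquad \eta=re^{i\Omega t},\qquad
 u=(kT(r)+ia)e^{i\Omega t}.
\]
Integrating the frame equations produces a curve on the sphere with
velocity $-u$ in its parallel frame. The error $z=iae^{i\Omega t}$ is
orthogonal to $\eta$, and \eqref{eq:H} holds by equality in
\eqref{eq:comparison}. The acceleration has norm
$a|\cot(\rho r)|\sqrt{a^2+k^2T(r)^2}$. For the first claim, let
$k\downarrow0$ and then $r\uparrow1$. For the second, take
$\rho r=\pi/2$.
\end{proof}

\begin{remark}
The steady-state bound in case (c) is $2\sqrt{L\tan\rho}$ on the unit
sphere, so it is within a factor of two of the worst case. The exact value
for $\pi/4<\rho<\pi/2$ is not determined here. It exceeds the flat value
whenever $\tan\rho>4\rho$.
\end{remark}

\section{Euler--Lagrange systems and envelope selection}
Let the measured signal be the position $q\in\R^n$ of
\begin{equation}\label{eq:EL}
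 M(q)\ddot q+C(q,\dot q)\dot q+g(q)=\tau .
\end{equation}
The inertia matrix $M$ is smooth, symmetric, and positive definite, and
$C$ is formed from its Christoffel symbols. The acceleration $\ddot q$ is
in general quadratic in the velocity, so a constant bound on it
presupposes a speed bound. Neither of the following rules needs one, and
neither estimator uses $\tau$ or $g$.

Suppose first that $M$ is known and periodic in each coordinate, as for a
manipulator with revolute joints. With the metric $M$, the space $\R^n$
covers a compact torus. It is therefore complete, with curvature at most
some $\kappa\ge0$ and injectivity radius $\iota>0$.

\begin{corollary}\label{cor:known}
In this setting, let $\rho(0)\le\iota$ and $\sqrt\kappa\rho(0)\le\pi/4$.
Apply \eqref{eq:intrinsic} in the metric $M$, and fix constants
$L,t,\bar z>0$. The guarantee $z(t)^\top M(q(t))z(t)\le\bar z^2$ holds for
all gains, all initial states with $\norm{\eta(0)}<1$, and all measurable
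torques with $(\tau-g)^\top M^{-1}(\tau-g)\le L^2$ if and only if
\begin{equation}\label{eq:rule}
 \int_0^t\frac{[\bar z-L(t-s)]_+}{\rho(s)}\,ds\ge2 .
\end{equation}
For constant $\rho$ and $t\ge\bar z/L$, this condition is
$\rho\le\bar z^2/(4L)$.
\end{corollary}
\begin{proof}
The covariant acceleration of $q$ is $M^{-1}(\tau-g)$, so the trajectories
in question are exactly the admissible signals. Condition \eqref{eq:rule}
says that $\bar z\ge\beta(t)$ for $\gamma=0$ and $D=2$. The claim follows
from Theorem~\ref{thm:manifold}.
\end{proof}

If $M$ is unknown, the Euclidean differentiator still gives relative
accuracy at all speeds. The hypothesis below holds when $M^{-1}$ and
$\tau-g$ are bounded and $\norm{C(q,v)v}$ is at most a constant multiple
of $\norm v^2$.

\begin{corollary}\label{cor:unknown}
Suppose that $\norm{\ddot q}\le b+c\norm{\dot q}^2$ with $b,c>0$, and
apply \eqref{eq:diff} with any barrier, any gain, and $\eta(0)\in K$. If
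$\vartheta>0$ and $t_0\ge0$ satisfy
$cD\rho(t_0)\le\vartheta-\ln(1+\vartheta)$, then
\[
 \norm{z(t)}<\vartheta\sqrt{\norm{\dot q(t)}^2+b/c}
\]
for all $t\ge t_0+\vartheta/\sqrt{bc}$ at which $q$ is defined.
\end{corollary}
\begin{proof}
Put $V=\sqrt{\norm{\dot q}^2+b/c}$ and use Theorem~\ref{thm:convex} on
$[0,t]$ with $\gamma=0$ and $L=cV^2$. Let $W=V(t)$ and
$h=\vartheta/((1+\vartheta)cW)$, so that $t-h\ge t_0$. Since
$|\dot V|\le cV^2$, one has $V(t-\sigma)\le W/(1-cW\sigma)$ for
$0\le\sigma\le h$. Integrating $L$ gives
\[
 \ell_{\vartheta W}(t-\sigma)\ge(1+\vartheta)W-\frac{W}{1-cW\sigma}\ge0 .
\]
The middle expression has integral $(\vartheta-\ln(1+\vartheta))/c$ over
$[0,h]$. Hence $S_t(\vartheta W)\ge D$, that is,
$\beta(t)\le\vartheta W$.
\end{proof}

\section{Analytical illustrations}
\subsection{Comparison with the scalar bounds}
Let $\rho$ and $L$ be constant, so that the scalar design coincides with
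that of \cite{source}. Theorem~1 there gives
$|z(t)|\le2\sqrt{L\rho+\rho^2/t^2}$. By \eqref{eq:landau}, the limit of
this bound cannot be improved uniformly in the gain, and it is already
valid at $t=2\sqrt{\rho/L}$. For $T=\atanh$, Corollary~1 there gives the
further steady-state bound $L\rho/k$. Formula \eqref{eq:theta} with
$\gamma=k$ and $D=2$ lies below both. At $k=\sqrt{L\rho}/2$, where the two
earlier bounds agree, it is smaller by the factor $\theta\approx0.70$.

The coordinatewise differentiator of \cite{source} with a common constant
envelope corresponds to $K=(-1,1)^n$ and a separable barrier. If
$\norm{\ddot y}\le L$, applying the scalar result in each coordinate gives
the steady-state bound $2n^{1/2}\sqrt{L\rho}$ on $\norm z$. Since
$D=2\sqrt n$, the worst case over the gains is in fact
$2n^{1/4}\sqrt{L\rho}$. The inscribed ball reduces it to $2\sqrt{L\rho}$.

\subsection{Rigid-body attitude}
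Let $Y\in SO(3)$ be a measured attitude with $\dot Y=Y[\omega]_\times$,
where $[\omega]_\times$ is the cross-product matrix of the body angular
velocity. Use the bi-invariant metric in which distance is the rotation
angle. Then $\kappa=1/4$, the injectivity radius is $\pi$, and the
covariant acceleration has norm $\norm{\dot\omega}$. The differentiator
\eqref{eq:intrinsic} becomes
\[
 [\eta]_\times=\frac{\log(Y^\top Y_d)}{\rho},\qquad
 \hat\omega=-kT(\norm\eta)\frac{\eta}{\norm\eta},\qquad
 \dot Y_d=Y_d[\hat\omega+\dot\rho\,\eta]_\times .
\]
It needs no inertia data and has no singular attitudes. If
$\norm{\dot\omega}\le L$ and $\rho\le\pi/2$ is constant, then
\[
 \norm{\hat\omega(t)-\omega(t)}\le2\sqrt{L\rho}
 \qquad\text{for }t\ge2\sqrt{\rho/L},
\]
and no smaller bound holds for all gains. For $\pi/2<\rho<\pi$, the
steady-state error is at most $2\sqrt{2L\tan(\rho/2)}$. A steady spin has
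$\dot\omega=0$ at any rate, whereas its Euler-angle accelerations scale
with the square of that rate unless they vanish identically.

\section{Conclusions}
For noise-free signals, the gain-independent accuracy of the scalar
prescribed performance differentiator extends with the same sharp constant
to gradients of convex barriers in any dimension. It also extends to
radial transforms in geodesic funnels whose radius is at most the
injectivity radius and satisfies $\sqrt\kappa\rho\le\pi/4$. The exact
constant between this radius and the hemisphere, the effect of measurement
noise, and closed-loop tracking with these differentiators are left open.

\end{document}
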